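# Optimal Estimation of Truncated Conditional Expectation Functions with Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the outcome has only $p\in(1,2)$ moments, kernel estimators of a truncated conditional expectation lose precision both to smoothing and to the heavy tail. This paper determines how much of the combined loss is avoidable when each unit's outcome lies on its own smooth response curve. The minimax rate is found for every number of covariates and every smoothness level above one. It is attained by an estimator that smooths larger outcomes over wider windows. With one covariate and two derivatives, conditioning costs nothing in rate if and only if $p$ is at most the golden ratio. Above this value, the rate is $n^{-2(p-1)/(p^2+p-1)}$. In that range, the rate improves if the curves do not cross. For outcomes of one sign, it improves at interior points but not at the boundary. Normal-based inference is also developed. The rate results include ordinary mean regression.

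## 1 Introduction

Truncation removes one tail of a distribution, but often the heavy tail is the one that remains. This is so for the mean wealth of the top quintile, for the expected shortfall, and for upper trimming bounds on earnings effects (Lee, 2009; Gerard et al., 2020). The variance of the retained outcomes may then be infinite. Estimated Pareto exponents of wealth, for instance, are near 1.5 (Gabaix, 2009).

Let $Q(\eta,x)$ denote the $\eta$-quantile of an outcome $Y$ given covariates $X=x$. I study estimation of
$$
m(\eta,x)=\mathbb E[Y\mid Y\le Q(\eta,X),\,X=x] \tag{1}
$$
at a point $x_0$. I allow $\eta=1$, with $m(1,x)=\mathbb E[Y\mid X=x]$.

Olma (2021) estimates (1) by a local linear regression of a Neyman-orthogonal generated outcome. With one covariate, two derivatives, and a finite variance, his estimator converges at the rate $n^{-2/5}$, including at boundary points. He points out that his analysis of the first stage does not need a finite variance. The second stage, however, does deteriorate. With only $p<2$ moments, an average of $nh$ observations has a worst-case error of order $(nh)^{-(p-1)/p}$. Balancing it against a bias of order $h^2$ gives $n^{-2(p-1)/(3p-1)}$. This is slower than both $n^{-2/5}$ and the rate $n^{-(p-1)/p}$ for an unconditional mean.

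In this paper, I ask whether the two losses have to compound. Extreme observations are scarce, and a kernel estimator discards those that fall outside its window. To use them, one needs a restriction linking the tails at different covariate values. I assume that the data can be represented as
$$
Y_i=G_i(X_i), \tag{2}
$$
where $G_i$ is an unobserved smooth curve, independent of $X_i$, whose smoothness norm has $p$ moments. The heterogeneity may be infinite-dimensional, and the curves may cross.

The main result is the minimax rate in this model. Table 1 reports it for one covariate and two derivatives, together with the rates in related models.

**Table 1.** Exponent $r$ in the minimax rate $n^{-r}$.

| Model | $r$ | $p=1.5$ | $p=1.7$ |
|---|---|---|---|
| Only $Q(\eta,\cdot)$ and $m(\eta,\cdot)$ smooth | $\frac{2(p-1)}{3p-1}$ | 0.286 | 0.341 |
| Smooth response curves in addition | $\min\{\frac{p-1}{p},\frac{2(p-1)}{p^2+p-1}\}$ | 0.333 | 0.390 |
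| Curves of one sign, boundary point | $\min\{\frac{p-1}{p},\frac{2(p-1)}{p^2+p-1}\}$ | 0.333 | 0.390 |
| Curves of one sign, interior point | $\min\{\frac{p-1}{p},\frac25\}$ | 0.333 | 0.400 |
| Non-crossing curves ($p\ne5/3$) | $\min\{\frac{p-1}{p},\frac25\}$ | 0.333 | 0.400 |

Model (2) improves the rate by a power of $n$ for every $p\in(1,2)$. For $p\le(1+\sqrt5)/2$, the conditional problem has the same rate as the unconditional one. For larger $p$, a small share of steep curves can conceal a local change in $m$, and a new exponent appears. If the outcome has one sign, such curves affect the rate only at the edge of the support. The resulting boundary effect cannot be removed by any estimator, which matters for regression discontinuity designs.

**Related Literature.** Cai and Wang (2008), Kato (2012), and Olma (2021) derive normal limits for kernel estimators of (1) under a finite variance. The closest work on infinite variance is that of Linton and Xiao (2013). They obtain stable limits for the expected shortfall, propose subsampling, and analyze a conditional estimator based on the orthogonal moment. Yu et al. (2025) combine that moment with Huber regression and neural networks under $p>1$ moments. For mean regression with few moments, see Fan et al. (2024) and Baraud and Maillard (2025). These methods do not smooth the tail on a different scale from the body of the distribution. My faster rates use the additional restriction (2), and Proposition 1 shows that some additional restriction is necessary.

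In location-scale models, the tail can be learned from all standardized residuals (Martins-Filho et al., 2018; see also Zhao and Yang, 2023). Model (2) has no common residual distribution. It is a functional data model with one observation per curve, for which Cai and Yuan (2011) give optimal rates under a finite variance. The rates $n^{-2/5}$ and $n^{-(p-1)/p}$ are classical (Stone, 1980; Devroye et al., 2016). To my knowledge, the intermediate exponent and the boundary effect are new, also for $\eta=1$.

Several tools are borrowed. Wider windows in the tails are used by Abramson (1982) and Yu and Jones (1998), and my telescoping correction resembles multilevel Monte Carlo (Giles, 2008). The main lower bound uses the Fourier slice identity familiar from random coefficient models (Beran et al., 1996).

**Outline of the Paper.** Section 2 defines the estimator, Section 3 gives the optimal rates, and Section 4 treats inference. Section 5 concludes. All proofs are in the Appendix.

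## 2 Estimator

Let $X$ take values in $\mathcal X=[0,1]^d$, let $\beta>1$ be the smoothness level, and put $\ell=\lceil\beta\rceil-1$. For $h\le1$, define the window $W(h)=\{x\in\mathcal X:|x-x_0|_\infty\le h\}$.

The estimator has two tuning parameters, a bias level $\epsilon\in(0,1)$ and an index $s\in[0,\beta]$. They determine bandwidths and thresholds
$$
h_j=2^j\epsilon^{1/\beta},\qquad T_j=(h_j^s/\epsilon)^{1/(p-1)}\ge1,\qquad j=0,\dots,J, \tag{3}
$$
where $J$ is the largest index with $h_J\le1$. Let $w_{ij}$ be the weight of observation $i$ in the fitted value at $x_0$ from a least squares polynomial regression of degree $\ell$ on $W(h_j)$. The weights are set to zero if the design is singular. I also put $w_{i,J+1}=0$.

The first stage is a local polynomial quantile regression. With $\rho_\eta(v)=v(\eta-\mathbf 1\{v\le0\})$, let $\widehat Q$ minimize $\sum_{i:X_i\in W(h_0)}\rho_\eta(Y_i-q(X_i))$ over polynomials $q$ of degree at most $\ell$. The orthogonal generated outcome is based on
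$$
\psi(y,q)=q+\eta^{-1}\min\{y-q,0\}.
$$

To isolate the tail, fix a twice continuously differentiable function $\tau$ with $\tau(y)=y$ for $y\le-2$ and $\tau(y)=0$ for $y\ge-1$. Put $\tau_j(y)=T_j\tau(y/T_j)$. The proposed estimator is
$$
\widehat m=\sum_{i=1}^n\widehat\xi_i,\qquad
\widehat\xi_i=w_{i0}\,\psi(Y_i,\widehat Q(X_i))+\frac1\eta\sum_{j=0}^J(w_{i,j+1}-w_{ij})\,\tau_j(Y_i). \tag{4}
$$
The first term yields the estimator of Olma (2021) with a uniform kernel. The $j$th correction moves outcomes beyond $T_j$ to the next wider window, and the last correction discards the most extreme ones.

If $\eta=1$, there is no first stage and $\psi(y,q)=y$. In that case, $\tau(y)=y$ for $|y|\ge2$ and $\tau(y)=0$ for $|y|\le1$.

## 3 Asymptotic Properties

I write $p'=p/(p-1)$ and $v_+=\max\{v,0\}$. The norm $\|g\|_\beta$ is the largest of the supremum norms on $\mathcal X$ of the derivatives of $g$ of orders $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$.

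### 3.1 Assumptions

Fix $p\in(1,2)$, $\eta\in(0,1]$, and $x_0\in\mathcal X$. The upper bounds hold for any constant $L$ below. The lower bounds require $L$ to exceed a constant depending on $(\beta,d,p,\eta)$, which I assume throughout.

**Assumption 1.**

(a) *The pairs $(X_i,Y_i)$ are i.i.d., and $X$ has a density between $1/L$ and $L$ on $\mathcal X$.*

(b) *$\mathbb E[|Y|^p\mid X=x]\le L^p$ for all $x$, and $\|m(\eta,\cdot)\|_\beta\le L$.*

(c) *If $\eta<1$, then $\|Q(\eta,\cdot)\|_\beta\le L$, and $Y$ given $X=x$ has a density between $1/L$ and $L$ on $\{y:|y-Q(\eta,x)|\le1/L\}$.*

These are uniform versions of the usual conditions, with $p$ moments in place of a variance. I denote this class of distributions by $\mathcal P_0$.

**Assumption 2.** *There is a random function $G$ with $\mathbb E\|G\|_\beta^p\le L^p$ such that, for every $x$, the distribution of $G(x)$ is that of $Y$ given $X=x$.*

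Assumption 2 restricts only the conditional distributions, so the curves need not have a causal meaning. It covers location-scale and random coefficient models built from smooth functions, if the unobservables have $p$ moments. It also covers Pareto distributions whose exponent is a smooth function of $x$ exceeding $p$. I denote the class satisfying both assumptions by $\mathcal P$.

A sequence $r_n$ is the *minimax rate* over a class if two conditions hold. First, some estimator of $m(\eta,x_0)$ has error $O_p(r_n)$ uniformly over the class. Second, for some $c>0$ and all large $n$, every estimator has error at least $cr_n$ with probability at least $1/3$ under some distribution in the class.

### 3.2 Optimal Rate of Convergence

All rates in this paper belong to the family
$$
\epsilon_n(s)=n^{-1/A(s)},\qquad A(s)=p'+\frac{\big(d-s(p'-2)\big)_+}{\beta},\qquad 0\le s\le\beta. \tag{5}
$$
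At one end, $A(0)=p'+d/\beta$, and the two losses compound. At the other end, $\epsilon_n(\beta)=\max\{n^{-1/p'},n^{-\beta/(2\beta+d)}\}$, and only the larger loss matters. The following benchmark rests on standard arguments.

**Proposition 1.** *The minimax rate over $\mathcal P_0$ is $\epsilon_n(0)$.*

To do better, one has to control the bias from widening the windows. For a curve $g$, let $\Delta_j(g)$ be the largest absolute difference on $W(h_{j+1})$ between $\tau_j\circ g$ and its first-order Taylor polynomial at $x_0$.

**Lemma 1.** *Suppose that either (i) $s=\min\{\beta,p\}$, or (ii) $s=\beta=2$, $g\le0$, and $x_0$ is an interior point. Then, with $C$ not depending on $g$ or $\epsilon$,*
$$
\sum_{j=0}^{J-1}\Delta_j(g)\le C\epsilon\|g\|_\beta^p .
$$

Averaging this bound over the curves shows that the corrections in (4) add a bias of order $\epsilon$ in total. The next theorem states that the resulting estimator is optimal.

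**Theorem 1.** *Let $s=\min\{\beta,p\}$. At every $x_0\in\mathcal X$, the minimax rate over $\mathcal P$ is $\epsilon_n(s)$. It is attained by $\widehat m$ with this $s$ and $\epsilon=\epsilon_n(s)$.*

The number of moments thus caps the usable smoothness of the tail. A line with slope $T/h$ passes through a threshold $T$ within a window of width $h$. Its tail part is then at distance of order $T$ from every polynomial of degree $\ell$. Such lines may have probability $(h/T)^p$, so they can produce a bias of order $T^{1-p}h^p$, however large $\beta$ is. For $s=p$, the thresholds in (3) set this quantity equal to $\epsilon$.

For $\beta\ge p$, the bound on the variance contributed by the $j$th window is proportional to $h_j^{p(p'-2)-d}$. The unconditional rate $n^{-1/p'}$ is attainable exactly when this bound is largest at the widest window, that is, when
$$
p^2+(d-2)p-d\le0 .
$$
This reads $p\le(1+\sqrt5)/2$ for one covariate and $p\le\sqrt2$ for two.

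### 3.3 Outcomes of One Sign

Let $\mathcal P^-$ consist of the distributions in $\mathcal P$ with $G\le0$. After a change of sign, this is the case of a nonnegative outcome, such as income, truncated from below.

**Theorem 2.** *Let $\beta=2$.*

(i) *If $x_0$ is an interior point, the minimax rate over $\mathcal P^-$ is $\epsilon_n(2)$. It is attained by $\widehat m$ with $s=2$ and $\epsilon=\epsilon_n(2)$.*

(ii) *If $d=1$ and $x_0\in\{0,1\}$, the minimax rate over $\mathcal P^-$ is $\epsilon_n(p)$.*

For $d=1$, the boundary rate is strictly slower than the interior rate if and only if $p>(1+\sqrt5)/2$. A smooth curve of one sign has to flatten when it approaches zero in the interior. At the boundary, it can approach zero with any slope.

### 3.4 Non-Crossing Curves

Let $\mathcal P^Q$ consist of the distributions in $\mathcal P_0$ with
$$
\int_0^1\|Q(u,\cdot)\|_\beta^p\,du\le L^p. \tag{6}
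$$
This is Assumption 2 with $G=Q(U,\cdot)$ and $U$ uniform. In this class, the window can be assigned by rank instead of by size.

For each $t\in\{1/2,1/4,\dots\}$ with $t\ge1/n$, put $h=(nt)^{-1/(2\beta+d)}$ and split $W(h)$ into $M^d$ congruent boxes. The constant $M=M(\beta,d)$ is so large that, within each box, any polynomial of degree at most $\ell$ oscillates by at most half of its supremum norm on $W(h)$. For $u\in(t/2,t]$, let $\check Q(u)$ be the value at $x_0$ of a polynomial $q$ of degree at most $\ell$ that minimizes
$$
\max_{\text{boxes }B}\big|\text{sample $u$-quantile of }\{Y_i-q(X_i):X_i\in B\}\big|. \tag{7}
$$
This is a version of the method of Brown and Mood (1951). Levels $u>1/2$ are handled by applying it to $-Y$. At the remaining extreme levels, or if a box is empty, set $\check Q(u)=0$.

**Theorem 3.** *Suppose that $p'\ne2+d/\beta$. Uniformly over the distributions satisfying Assumption 1(a) and (6),*
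$$
\int_0^1|\check Q(u)-Q(u,x_0)|\,du=O_p(\epsilon_n(\beta)).
$$
*The minimax rate over $\mathcal P^Q$ is $\epsilon_n(\beta)$, and it is attained by $\eta^{-1}\int_0^\eta\check Q(u)\,du$. If $p'=2+d/\beta$, the lower bound is unchanged and the upper bound holds with an extra factor $\log n$.*

This estimator does not require knowledge of $p$. By Theorems 1 and 3, crossing of the curves changes the exponent exactly when $\beta>p$ and $d>p(p'-2)$.

### 3.5 Estimated Truncation Quantile Level

In trimming bounds, $\eta$ is a ratio of densities or of selection probabilities. If these functions have smoothness $\beta$, it can be estimated at the rate $n^{-\beta/(2\beta+d)}$, which is never slower than $\epsilon_n(s)$.

**Corollary 1.** *Let $\eta<1$ and $\widehat\eta-\eta=O_p(\epsilon_n(s))$. The upper bounds in Theorems 1 and 2 continue to hold if $\widehat m$ is computed with $\widehat\eta$ in both stages.*

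## 4 Bandwidth Choice and Inference

The number $\epsilon$ determines all bandwidths, and choosing it below $\epsilon_n(s)$ amounts to undersmoothing. Let $\widetilde m=\sum_i\xi_i$ be the version of (4) that uses $Q(\eta,\cdot)$ in place of $\widehat Q$. Let $\sigma_n^2$ be its variance given the covariates, and put
$$
\widehat\sigma_n^2=\sum_{i=1}^n(\widehat\xi_i-w_{i0}\widehat m)^2,\qquad \underline A=p'+\frac{(d-p')_+}{\beta}.
$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $\eta<1$, and $s=p<\beta$.*

(i) *If $\epsilon\to0$, $n\epsilon^{\underline A}\ge1$, and $\sigma_n/\epsilon\to\infty$ in probability, then*
$$
\frac{\widehat m-m(\eta,x_0)}{\widehat\sigma_n}\xrightarrow{d}\mathcal N(0,1),\qquad \widehat\sigma_n^2=O_p\Big(\frac{\epsilon^2}{n\epsilon^{A(p)}}\Big).
$$

(ii) *Suppose that $d>p(p'-2)$ and, for some $\alpha>p$ and $c>0$, the conditional density is at least $c|y|^{-1-\alpha}$ for $x$ near $x_0$ and all sufficiently negative $y$. Then the conditions in (i) hold for $\epsilon=n^{-1/\theta}$ whenever*
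$$
\underline A\le\theta<A(p)-\frac{\alpha-p}{p-1}.
$$

For example, let $d=1$ and $\beta=2$. Suppose that the lower tail is Pareto with exponent $\alpha$ between the golden ratio and 2, and that the assumptions hold for every $p<\alpha$. For $p$ close to $\alpha$, the range for $\theta$ is nonempty. The usual normal confidence interval is then asymptotically valid, and its length can be made $O_p(n^{-r})$ for any $r<2(\alpha-1)/(\alpha^2+\alpha-1)$.

## 5 Conclusions

With an infinite variance, smooth response curves allow a truncated conditional expectation to be estimated polynomially faster than is possible under smoothness of $Q(\eta,\cdot)$ and $m(\eta,\cdot)$ alone. I find the optimal rate and attain it by widening the window with the size of the outcome. The rate can depend on whether the curves cross and on whether the evaluation point is on the boundary. I leave open adaptation to an unknown $p$ in Theorem 1, as well as the logarithmic gap at the single exceptional value of $p$ in Theorem 3.

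## Appendix A: Proofs

Constants $c,C>0$ may depend on $(\beta,d,p,\eta,L,x_0)$ and on fixed auxiliary functions. Stochastic orders are uniform over the class considered, except in the proof of Theorem 4. I write $\mathbb E_X$ for expectation given the covariates and abbreviate $m(x)=m(\eta,x)$ and $Q(x)=Q(\eta,x)$. By construction,
$$
|\tau_j(y)|\le C|y|\mathbf 1\{|y|>T_j\},\qquad|\tau_j'|\le C,\qquad|\tau_j''(y)|\le CT_j^{-1}\mathbf 1\{|y|\le2T_j\}. \tag{A.1}
$$

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $nh_0^d\to\infty$. On an event $\mathcal E$ that depends only on the covariates and has probability tending to one, the following holds for all $j\le J$. The number $N_j$ of observations in $W(h_j)$ lies between $cnh_j^d$ and $Cnh_j^d$. The sample second-moment matrix of the monomials in $(X_i-x_0)/h_j$ of degree at most $\ell$, taken over this window, has eigenvalues in $[c,C]$. The weights reproduce polynomials of degree at most $\ell$, and*
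$$
|w_{ij}|\le C(nh_j^d)^{-1}\mathbf 1\{X_i\in W(h_j)\}.
$$

*Proof.* Each rescaled window lies in $[-1,1]^d$ and contains a unit cube. The expected moment matrix, normalized by $nh_j^d$, therefore has eigenvalues in $[c,C]$. The entries of its sample version have variance at most $C/(nh_j^d)$. Chebyshev's inequality bounds the failure probability by $C\sum_j(nh_j^d)^{-1}\to0$. The claims about the weights follow from the least squares formula. ∎

The next lemma is a uniform version of Lemma 1 of Olma (2021). Its first step is the convexity argument of Pollard (1991).

**Lemma A.2.** *Suppose that Assumption 1 holds, $\eta<1$, and $h_0^\beta+(nh_0^d)^{-1/2}\le r_n\to0$. Then $\sup_{W(h_0)}|\widehat Q-Q|=O_p(r_n)$ and $\widehat m-\widetilde m=O_p(r_n^2)$.*

*Proof.* Work on $\mathcal E$, with sums taken over $W(h_0)$. Let $q^*$ be the Taylor polynomial of $Q$ of degree $\ell$ at $x_0$, let $e_i=Y_i-q^*(X_i)$, and let $\mathbf b_i$ be the vector of rescaled monomials. Write the fitted values as $q^*(X_i)+r_n\mathbf b_i^\top v$. By the identity of Knight (1998), the criterion, centered at $v=0$ and divided by $N_0r_n^2$, equals $v^\top S+H(v)$, where
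$$
S=\frac1{N_0r_n}\sum_i\mathbf b_i(\mathbf 1\{e_i\le0\}-\eta),\qquad
H(v)=\frac1{N_0r_n^2}\sum_i\int_0^{r_n\mathbf b_i^\top v}(\mathbf 1\{e_i\le t\}-\mathbf 1\{e_i\le0\})\,dt .
$$
Assumption 1(c) gives $S=O_p(1)$. On any fixed ball and for large $n$, it also gives $c|v|^2\le\mathbb E_XH(v)\le C|v|^2$, and the conditional variance of $H(v)$ is $O(1/(N_0r_n))=o(1)$.

Both $H$ and $\mathbb E_XH$ are nonnegative and convex. They are bounded on a cube by their values at its vertices, so their Lipschitz constants on fixed balls are $O_p(1)$. A finite net then shows that $H-\mathbb E_XH=o_p(1)$ uniformly on such balls. Hence the criterion is positive on a sufficiently large sphere with probability arbitrarily close to one. Convexity gives the first claim.

For the second claim, use
$$
\big|\psi(y,q)-\psi(y,Q)-(q-Q)(1-\mathbf 1\{y\le Q\}/\eta)\big|\le\eta^{-1}|q-Q|\,\mathbf 1\{|y-Q|\le|q-Q|\}.
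$$
Write $\widehat Q(X_i)-Q(X_i)=r_n\mathbf b_i^\top\widehat v+(q^*-Q)(X_i)$ with $\widehat v=O_p(1)$. The variables $1-\mathbf 1\{Y_i\le Q(X_i)\}/\eta$ are conditionally centered, so the weighted sum of the linear terms is $O_p(r_nN_0^{-1/2})$. If $\sup|\widehat Q-Q|\le Kr_n$ for a fixed $K$, the remainder is at most
$$
\eta^{-1}Kr_n\sum_i|w_{i0}|\mathbf 1\{|Y_i-Q(X_i)|\le Kr_n\},
$$
whose conditional mean is $O(r_n^2)$. ∎

### A.2 Proof of Lemma 1

Put $R=\|g\|_\beta$. If $R\le T_j$, then $\tau_j\circ g=0$. Otherwise, write
$$
\nabla(\tau_j\circ g)(x)-\nabla(\tau_j\circ g)(x_0)=\tau_j'(g(x))\{\nabla g(x)-\nabla g(x_0)\}+\{\tau_j'(g(x))-\tau_j'(g(x_0))\}\nabla g(x_0).
$$
With $\zeta_j=Rh_j/T_j$, the bounds (A.1) give
$$
\Delta_j(g)\le C\big(Rh_j^{\min\{\beta,2\}}+T_j\min\{\zeta_j,\zeta_j^2\}\big)\mathbf 1\{R>T_j\}. \tag{A.2}
$$
In both cases of the lemma, $1<s\le\min\{\beta,2\}$, and $T_j$ grows geometrically. The first terms in (A.2) thus sum to at most a constant times
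$$
\sum_{j:T_j<R}Rh_j^s=\epsilon R\sum_{j:T_j<R}T_j^{p-1}\le C\epsilon R^p. \tag{A.3}
$$

*Case (i).* Since $T_j\zeta_j^p=\epsilon R^ph_j^{p-s}\le\epsilon R^p$, the second terms sum to at most
$$
C\epsilon R^p\sum_j\min\{\zeta_j^{1-p},\zeta_j^{2-p}\}.
$$
The sequence $\zeta_j$ is geometric with ratio $2^{1-s/(p-1)}<1$. As $1<p<2$, the last sum is bounded by a constant.

*Case (ii).* Let $2\delta_0$ be the distance from $x_0$ to the boundary. For $x\in W(\delta_0)$, a step of length $t\le\delta_0$ along the gradient gives $0\ge g(x)+t|\nabla g(x)|-CRt^2$. Taking $t=c|\nabla g(x)|/R$ with $c$ small yields the inequality of Glaeser (1963),
$$
|\nabla g(x)|^2\le CR|g(x)|.
$$
By (A.1), $|\tau_j''(g)||\nabla g|^2\le CR$ on $W(\delta_0)$. Along any segment in this set, the derivative of $\tau_j\circ g$ is therefore $CR$-Lipschitz. Thus $\Delta_j(g)\le CRh_j^2\mathbf 1\{R>T_j\}$ if $2h_j\le\delta_0$. If $2h_j>\delta_0$, the same bound follows from (A.2). Now apply (A.3). ∎

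### A.3 Upper Bounds for $\widehat m$

**Lemma A.3.** *On $\mathcal E$,*
$$
|\mathbb E_X\widetilde m-m(x_0)|\le C\epsilon,\qquad\sigma_n^2\le\frac{C\epsilon^2}{n\epsilon^{A(s)}}
$$
*in each of three settings: (a) $\mathcal P_0$ with $s=0$; (b) $\mathcal P$ with $s=\min\{\beta,p\}$; (c) $\mathcal P^-$ with $s=\beta=2$ and $x_0$ interior.*

*Proof.* Summation by parts gives $\xi_i=\sum_{j=0}^Jw_{ij}\chi_{ij}$, where
$$
\chi_{i0}=\psi(Y_i,Q(X_i))-\tau_0(Y_i)/\eta,\qquad\chi_{ij}=(\tau_{j-1}(Y_i)-\tau_j(Y_i))/\eta\quad(j\ge1).
$$
These variables satisfy
$$
|\chi_{i0}|\le C(1+|Y_i|\mathbf 1\{|Y_i|\le2T_0\}),\qquad|\chi_{ij}|\le CT_j\mathbf 1\{T_{j-1}<|Y_i|\le2T_j\}. \tag{A.4}
$$
In particular, $\mathbb E_X\chi_{i0}^2\le CT_0^{2-p}$. Since $(2-p)/(p-1)=p'-2$ and $\epsilon^{1/\beta}\le h_j\le1$,
$$
v_j\equiv\frac{T_j^{2-p}}{nh_j^d}=\frac{\epsilon^{2-p'}h_j^{s(p'-2)-d}}{n}\le\frac{\epsilon^2}{n\epsilon^{A(s)}}. \tag{A.5}
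$$

In setting (a), all thresholds coincide, so $\xi_i=w_{i0}\chi_{i0}$. The bias is at most $C(h_0^\beta+T_0^{1-p})\le C\epsilon$, and the variance is at most $Cv_0$.

In settings (b) and (c), put $R=\|G\|_\beta$. As $T_{j+1}>2T_j$, at most three of the $\chi_{ij}$ are nonzero for any $i$. Hence
$$
\sigma_n^2\le3\sum_{i,j}w_{ij}^2\,\mathbb E_X\chi_{ij}^2\le C\Big(v_0+\sum_{j\ge1}v_jT_j^p\,\mathbb P(R>T_{j-1})\Big)\le C(1+\mathbb ER^p)\max_jv_j .
$$

For the bias, the first term of $\widetilde m$ has conditional mean $\sum_iw_{i0}m(X_i)=m(x_0)+O(\epsilon)$. For $j<J$, the weights $w_{i,j+1}-w_{ij}$ vanish outside $W(h_{j+1})$, annihilate affine functions, and have a bounded absolute sum. By Assumption 2, the conditional mean of the $j$th correction is thus at most $C\,\mathbb E\Delta_j(G)$ in absolute value. Lemma 1 bounds the sum of these terms by $C\epsilon$. The last correction contributes at most $CT_J^{1-p}\le C\epsilon$, because $h_J>1/2$. ∎

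Now take $\epsilon=\epsilon_n(s)$. By (A.5), $(nh_0^d)^{-1}\le v_0\le\epsilon^2$. Lemmas A.1–A.3, with $r_n=2\epsilon$, give the upper bounds in Proposition 1, Theorem 1, and Theorem 2(i). The upper bound in Theorem 2(ii) follows from $\mathcal P^-\subset\mathcal P$.

*Proof of Corollary 1.* In the proof of Lemma A.2, using $\widehat\eta$ leaves $H$ unchanged and changes $S$ by $O_p(1)$. So $\sup_{W(h_0)}|\widehat Q-Q|=O_p(\epsilon)$ still holds. Write the estimator as $\widehat Z_1+\widehat Z_2/\widehat\eta$ with $\widehat Z_1=\sum_iw_{i0}\widehat Q(X_i)$, and write $\widetilde m=Z_1+Z_2/\eta$ in the same way. Both differences $\widehat Z_k-Z_k$ are $O_p(\epsilon)$, since $\min\{y-q,0\}$ is Lipschitz in $q$. The claim follows because $Z_2=\eta(\widetilde m-Z_1)=O_p(1)$. ∎

### A.4 Lower Bounds

The key step is to generate a localized change in the conditional density by reweighting affine curves.

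**Lemma A.4.** *Let $\phi\in C_c^\infty(\mathbb R)$ satisfy $\int\phi=\int y\phi(y)\,dy=0$.*

(i) *For every $K\in C_c^\infty(\mathbb R^d)$, there is a signed density $\nu$ on $\mathbb R\times\mathbb R^d$ with*
$$
|\nu(a,b)|\le C(1+|a|+|b|)^{-d-3} \tag{A.6}
$$
*whose image under $(a,b)\mapsto a+b^\top z$ has density $K(z)\phi(y)$ for every $z$.*

(ii) *Let $d=1$ and $K(z)=\int\pi(r)(z+r)^{-1}dr$, where $\pi\in C_c^\infty(1,2)$. Then the same conclusion holds for $z\ge0$, with $\nu$ supported in $\{a\le\sup\operatorname{supp}\phi,\ b\le0\}$.*

*Proof.* (i) The Fourier transform $\mathcal F\phi$ is a Schwartz function that vanishes at zero together with its derivative. Take $\vartheta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\sum_{\lambda\in2^{\mathbb Z}}\vartheta(\omega/\lambda)=1$ for $\omega\ne0$, and put
$$
F_\lambda(\omega,\omega')=\mathcal F\phi(\lambda\omega)\,\vartheta(\omega)\,K(\omega'/\omega),\qquad(\omega,\omega')\in\mathbb R\times\mathbb R^d.
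$$
These functions are supported in a common compact set. Their derivatives of order at most $d+4$ are bounded by $C\min\{\lambda^2,\lambda^{-d-4}\}$. The inverse Fourier transform $\nu_\lambda$ of $F_\lambda(\cdot/\lambda)$ therefore satisfies
$$
|\nu_\lambda(v)|\le C\min\{\lambda^2,\lambda^{-d-4}\}\,\lambda^{d+1}(1+\lambda|v|)^{-d-4}.
$$
Summing over $\lambda$ shows that $\nu=\sum_\lambda\nu_\lambda$ satisfies (A.6). Its Fourier transform is $\mathcal F\phi(\omega)K(\omega'/\omega)$ for $\omega\ne0$. Its image under $a+b^\top z$ has Fourier transform $\mathcal F\nu(\omega,\omega z)=K(z)\mathcal F\phi(\omega)$, as required. The real part of $\nu$ has the same properties.

(ii) Put $\nu(a,b)=-\mathbf 1\{b<0\}\int\phi'(a-br)\pi(r)\,dr$. For $z\ge0$,
$$
\int\nu(y-bz,b)\,db=-\int\pi(r)\int_{-\infty}^0\phi'(y-b(z+r))\,db\,dr=K(z)\phi(y).
$$
The function $\nu$ is bounded, has the stated support, and vanishes unless $|a|\le C+2|b|$. The moment conditions imply $\phi=\Phi''$ for some $\Phi\in C_c^\infty$. Three integrations by parts in $r$ give
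$$
|\nu(a,b)|\le|b|^{-3}\int|\Phi(a-br)\pi'''(r)|\,dr\le C|b|^{-4},
$$
which proves (A.6). ∎

**The common testing argument.** Let $X$ be uniform. Fix $D\in C_c^\infty$ supported in $I=(-\eta/2,-\eta/4)$, with $\int D=0$ and $\int yD(y)\,dy=1$. For any function $\phi$, write $\phi_t(y)=t^{-2}\phi(y/t)$. This rescaling preserves the first moment.

Given $s$, put $\epsilon=\epsilon_n(s)$ and $\delta=\gamma\epsilon$, where $\gamma\le1$ is a small constant on which $c$ and $C$ do not depend. Let $h=1$ if $d\le s(p'-2)$, and $h=\epsilon^{1/\beta}$ otherwise. Let $T$ be the largest power of two with $T^{p-1}\le h^s/\epsilon$, and put $z=(x-x_0)/h$. The function $K$ always satisfies $K(0)=1$, and it lies in $C_c^\infty(\mathbb R^d)$ unless stated otherwise. In all cases below,
$$
\|\delta K(z)\|_\beta\le C\gamma,\qquad\int_{\mathcal X}K(z)^2dx\le Ch^d .
$$

I construct conditional densities with
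$$
f_1(y\mid x)-f_0(y\mid x)=\delta K(z)\{D_T(y)+\iota D_T(-y)\}, \tag{A.7}
$$
where $\iota=1$ in Case 3 and $\iota=0$ otherwise. Wherever this difference is nonzero, $f_0\ge cT^{-1-p}$. If $\eta<1$, both densities have the same $\eta$-quantile, which is constant in $x$ and tends to zero. It follows that $m_1-m_0=\delta K(z)/\eta$ for large $n$, and that the chi-square divergence satisfies
$$
n\chi^2(P_1,P_0)\le Cn\delta^2h^dT^{p-2}\le C\gamma^2n\epsilon^{p'}h^{d-s(p'-2)}=C\gamma^2 .
$$
Choose $\gamma$ so that this is at most $1/4$. The total variation distance between the two sample distributions is then at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. So every estimator errs by at least $\delta/(2\eta)$ with probability at least $1/3$ under one of them.

It remains to realize (A.7) within each class. Let $\mathsf U_S$ denote the distribution of a constant curve whose level is uniform on $S$, and put $S_0=[-\eta,1-\eta]$.

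**Case 1: $h=1$ or $s=0$.** Let $f_0$ be the density generated by $(1-T^{-p})\mathsf U_{S_0}+T^{-p}\mathsf U_{TI}$. Define $f_1$ by (A.7), with $K\equiv1$ if $h=1$. Since $\delta T^{-2}\le\gamma T^{-1-p}$, we have $0\le f_1\le2f_0$ for small $\gamma$. Both distributions lie in $\mathcal P_0$. If $h=1$, they do not depend on $x$, so they also lie in $\mathcal P^Q$.

**Case 2: $h<1$ and $s=\beta$.** Here $T=1$. Take $f_0=\mathbf 1_{S_0}$ and $f_1=\mathbf 1_{S_0}+\delta K(z)D$. For small $|v|$, the density $\mathbf 1_{S_0}+vD$ is at least $1/2$ on $S_0$. By the inverse function theorem, its quantile function $q(v,u)$ is smooth in $v$, with derivatives bounded uniformly in $u$. The curves $x\mapsto q(\delta K(z),u)$ thus have bounded norms, and both distributions lie in $\mathcal P^Q$.

In the last two cases, $h<1$ and $s=p<\beta$, so $T\to\infty$. For a signed density $\nu$ satisfying (A.6) and $1\le t\le T$, let $\nu^t$ be the image of $t^{-1}\nu$ under the map that sends $(a,b)$ to the curve $x\mapsto t(a+b^\top z)$. This curve has norm at most $Ct(|a|+|b|)/h$. Because $p<2$, (A.6) gives
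$$
\delta\int\|g\|_\beta^p\,d|\nu^t|(g)\le C\delta t^{p-1}h^{-p}\le C\gamma(t/T)^{p-1}. \tag{A.8}
$$
If $\nu$ comes from Lemma A.4, then $\nu^t$ has total mass zero, and its image under evaluation at $x$ has density $K(z)\phi_t(y)$.

**Case 3: $h<1$, $s=p<\beta$, and $\eta<1$.** Apply Lemma A.4(i) to $\phi(y)=D(y)+D(-y)$. Let $\mu\ge|\nu|$ be a constant multiple of $(1+a^2+|b|^2)^{-(d+3)/2}$. Define two distributions of curves,
$$
\Pi_0=\kappa\,\mathsf U_{[-\eta_n,1-\eta_n]}+T^{-p}\,\mathsf U_{TI\cup(-TI)}+\delta\mu^T,\qquad\Pi_1=\Pi_0+\delta\nu^T.
$$
Here $\kappa\to1$ makes the total mass one, and $\eta_n\to\eta$ solves $\kappa\eta_n+(1-\kappa)/2=\eta$. Both are probability measures. They satisfy (A.7), and they satisfy Assumption 2 by (A.8).

At every $x$, the last two components of $\Pi_0$ are symmetric about zero. The $\eta$-quantile is therefore zero under both distributions, and the density near zero is $1+o(1)$. By spherical symmetry of $\mu$,
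$$
\eta\,m_0(x)=c_n-C_\mu\,\delta\sqrt{1+|z|^2},
$$
where $c_n$ is bounded and $C_\mu$ is a constant. All derivatives of positive order of $\sqrt{1+|z|^2}$ are bounded, so $\|m_0\|_\beta\le C(1+\delta h^{-\beta})\le C$. The same bound holds for $m_1=m_0+\delta K(z)/\eta$. Both distributions lie in $\mathcal P$.

**Case 4: $h<1$, $s=p<\beta$, and either $\eta=1$ or $(d,x_0)=(1,0)$.** Here I bend the typical curves and then use affine curves to pass the visible change from each dyadic scale to the next. Apply Lemma A.4 to $\phi=D_2-D_1$, using part (ii) and its function $K$ if $(d,x_0)=(1,0)$, and part (i) otherwise. With $t$ ranging over $1,2,4,\dots,T/2$, put
$$
\Pi_0=\kappa\,\mathsf U_{S_0}+T^{-p}\,\mathsf U_{TI}+\delta\sum_t|\nu^t|,\qquad
\Pi_1=\kappa\,\mathsf B+T^{-p}\,\mathsf U_{TI}+\delta\sum_t(|\nu^t|+\nu^t).
$$
Again $\kappa\to1$ normalizes the mass. The measure $\mathsf B$ is the distribution of the curve $x\mapsto q(\delta K(z)/\kappa,U)$, with $q$ as in Case 2 and $U$ uniform. The conditional densities differ by
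$$
\delta K(z)\Big\{D_1+\sum_t(D_{2t}-D_t)\Big\}=\delta K(z)D_T,
$$
which is (A.7). Summing (A.8) over $t$ gives Assumption 2. If $\eta=1$, Assumption 1 follows from it.

If $(d,x_0)=(1,0)$, every curve outside the first component stays at or below $-\eta/4$ on $\mathcal X$. For $\eta<1$, both conditional distribution functions therefore equal $1-\kappa+\kappa(y+\eta)$ on $[-\eta/4,1-\eta]$. This gives the required common quantile and Assumption 1(c). The function $m_0$ is affine, with norm at most $C(1+\int\|g\|_\beta\,d\Pi_0)\le C$, and $m_1=m_0+\delta K(z)/\eta$. So Assumption 1 holds in this case too.

**Conclusion.** Case 1 gives the lower bound in Proposition 1. Cases 1 and 2 give it in Theorem 3. As $\mathcal P^Q\subset\mathcal P$, Cases 1–4 give it in Theorem 1. All curves are at most one in Cases 1 and 2, and in Case 4 with $(d,x_0)=(1,0)$. Subtracting one from the outcome places these distributions in $\mathcal P^-$. This gives the lower bounds in Theorem 2, with $x_0=1$ following by reflection. ∎

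### A.5 Upper Bound in Theorem 3

By symmetry, it suffices to consider $u\le1/2$. Represent the data as $Y_i=Q(U_i,X_i)$, with $U_i$ uniform and independent of $X_i$, and put $R(u)=\|Q(u,\cdot)\|_\beta$. As in Lemma A.1, with probability tending to one, every box at every bandwidth $h$ contains at least $cnh^d$ observations. I condition on such covariates.

Fix $t$ and write $W=W(h)$ and $I_t=(t/2,t]$. Let $q_u$ be the Taylor polynomial of $Q(u,\cdot)$ at $x_0$, and let $\bar Q(u)$ be the average of $Q(u,\cdot)$ over $W$. The function $Q(v,\cdot)-Q(u,\cdot)$ has one sign and lies within $Ch^\beta(R(u)+R(v))$ of a polynomial. Equivalence of the $L^1$ and supremum norms for polynomials gives
$$
e(u,v)\equiv\sup_W|Q(v,\cdot)-q_u|\le C\{|\bar Q(v)-\bar Q(u)|+h^\beta(R(u)+R(v))\}. \tag{A.9}
$$

Let $F_B$ be the empirical distribution function of the $U_i$ in box $B$, and let $V_B(u)=\inf\{v:F_B(v)\ge u\}$. By monotonicity, the sample quantile in (7) lies between the infimum and the supremum over $B$ of $Q(V_B(u),\cdot)-q$. So the criterion at $q_u$ is at most $e^*(u)=\max_Be(u,V_B(u))$.

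For any polynomial $q$ of degree at most $\ell$, there is a box on which $q-q_u$ has one sign and absolute value at least $\frac12\sup_W|q-q_u|$. The criterion at $q$ is thus at least $\frac12\sup_W|q-q_u|-e^*(u)$. Hence a minimizer exists, and
$$
|\check Q(u)-Q(u,x_0)|\le4e^*(u).
$$

It remains to integrate (A.9) for a single box, containing $N$ observations. The integral $\int_0^1R(V_B(u))^pdu$ is a sample mean of the $R(U_i)^p$. Hölder's inequality therefore gives
$$
\mathbb E_X\int_{I_t}\{R(u)+R(V_B(u))\}\,du\le2Lt^{1/p'}.
$$
Next, the usual representation of the $L^1$ distance between quantile functions (see Bobkov and Ledoux, 2019) gives, almost surely,
$$
\int_{I_t}|\bar Q(V_B(u))-\bar Q(u)|\,du=\int\lambda(v)\,d\bar Q(v),
$$
where $\lambda(v)$ is the length of the part of $I_t$ between $v$ and $F_B(v)$. This follows from Fubini's theorem, since $V_B(u)\le v$ exactly when $u\le F_B(v)$.

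Now $\lambda(v)\le(|F_B(v)-v|-\operatorname{dist}(v,I_t))_+$, and $F_B(v)$ has variance $v(1-v)/N$. Thus $\mathbb E_X\lambda(v)$ is at most $v/(Nt)$ for $v<t/4$, at most $(1-v)/N$ for $v>3t/2$, and at most $(2t/N)^{1/2}$ in between. As $Nt\ge c$,
$$
\mathbb E_X\lambda(v)\le C(t/N)^{1/2}\min\{v/t,1-v\}.
$$
Integration by parts yields
$$
\int\min\{v/t,1-v\}\,d\bar Q(v)\le t^{-1}\int_0^t|\bar Q|+\int_0^1|\bar Q|\le2Lt^{-1/p}.
$$
Combining these bounds over the $M^d$ boxes,
$$
\mathbb E_X\int_{I_t}|\check Q(u)-Q(u,x_0)|\,du\le Ct^{1/p'}\{h^\beta+(nth^d)^{-1/2}\}\le Ct^{1/p'}(nt)^{-\beta/(2\beta+d)}.
$$
If $p'\ne2+d/\beta$, the sum over $t$ is geometric and is at most $C\epsilon_n(\beta)$. Otherwise, it has $O(\log n)$ terms of that order. The levels not covered lie below $1/n$ and contribute at most $\int_0^{1/n}R\le Ln^{-1/p'}$. ∎

### A.6 Proof of Theorem 4

(i) Since $p(p'-1)=p'$,
$$
\frac{T_j}{nh_j^d}=\frac{\epsilon^{1-p'}h_j^{p'-d}}{n}\le\frac{\epsilon}{n\epsilon^{\underline A}}\le\epsilon .
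$$
Thus $(nh_0^d)^{-1}\le\epsilon$, and (A.4) gives $\max_i|\xi_i|\le C\epsilon$ on $\mathcal E$. As $\sigma_n/\epsilon\to\infty$, Lindeberg's theorem applies to $(\widetilde m-\mathbb E_X\widetilde m)/\sigma_n$ conditionally on the covariates. By Lemmas A.2 and A.3, the first-stage error and the bias are $O_p(\epsilon)$. So $(\widehat m-m(x_0))/\sigma_n$ is asymptotically standard normal.

For large $n$, all $\tau_j$ vanish on $[Q(X_i)-1/L,Q(X_i)]$, because $T_0\to\infty$. On this interval, $\xi_i$ is affine in $Y_i$ with slope $w_{i0}/\eta$. Assumption 1(c) and $\sum_iw_{i0}=1$ therefore give
$$
\sigma_n^2\ge c\sum_iw_{i0}^2\ge c(nh_0^d)^{-1}. \tag{A.10}
$$
The Euclidean distance between the vectors $(\widehat\xi_i-w_{i0}\widehat m)_i$ and $(\xi_i-\mathbb E_X\xi_i)_i$ is at most
$$
C(nh_0^d)^{-1/2}\Big(\sup_{W(h_0)}|\widehat Q-Q|+h_0+|\widehat m-m(x_0)|+\sum_jT_j^{1-p}\Big)=o_p(\sigma_n).
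$$
Moreover, $\sum_i(\xi_i-\mathbb E_X\xi_i)^2$ has conditional mean $\sigma_n^2$ and conditional variance at most $C\epsilon^2\sigma_n^2$. Hence $\widehat\sigma_n/\sigma_n\to1$ in probability. The bound on $\widehat\sigma_n^2$ follows from Lemma A.3.

(ii) The condition $n\epsilon^{\underline A}\ge1$ holds because $\theta\ge\underline A$. Repeating the argument for (A.10) on the interval $[-T_0,-T_0/2]$ gives
$$
\sigma_n^2\ge\frac{cT_0^{2-\alpha}}{nh_0^d}=cT_0^{p-\alpha}v_0 .
$$
Since $d>p(p'-2)$, (A.5) holds with equality for $j=0$. Also $T_0\le\epsilon^{-1/(p-1)}$. Therefore, on $\mathcal E$,
$$
\sigma_n^2/\epsilon^2\ge c\,\epsilon^{\theta-A(p)+(\alpha-p)/(p-1)}\to\infty .\qquad∎
$$
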